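\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vmin}{V_{\mathrm{Min}}}
\newcommand{\Vmax}{V_{\mathrm{Max}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\upp}{\mathrm{up}}

\title{Mean-payoff games of bounded treewidth in time $n^{2+\eps}\,\mathrm{polylog}\,W$}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Mean-payoff games of bounded treewidth}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Logic and verification}
\keywords{Mean-payoff games, treewidth, recursive algorithms, fixed points}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic recursive algorithm which, for every fixed $k$ and $\eps>0$, solves mean-payoff games with $n$ vertices, treewidth at most $k$ and integer weights bounded by $W$ in time $n^{2+\eps}$ times a polynomial in $\log W$. The degree of this polynomial depends on $k$ and $\eps$.
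\end{abstract}

\section{Introduction}

A mean-payoff game is played by Min and Max on a directed graph with integer weights on its edges.
They build an infinite path, each choosing the next edge at the vertices they own, and Min pays Max the long-run average of the weights.
Optimal strategies can be taken positional~\cite{EM79}, and the winner can be certified by a potential, that is, by one number per vertex~\cite{GKK88}.
Since the work of Zwick and Paterson~\cite{ZP96}, the main question has been how quickly such a certificate can be found.

Write $n$ for the number of vertices, $m$ for the number of edges and $W$ for the largest absolute value of a weight.
Value iteration~\cite{BCDGR11} takes $O(nmW)$ operations, which is exponential in the length of the weights.
In 2026, OpenAI gave a deterministic quasipolynomial algorithm~\cite{OpenAI26}, and then a strongly polynomial one; we refer to Comin~\cite{Comin26} for an account of the latter.
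These polynomial bounds have very high degree.
The best one stated in~\cite{Comin26} for mean-payoff games, which builds on work of Hajiaghayi and Mittal, is $O(m+n^{58.70})$.

To our knowledge, no bound of low degree in $n$ and polynomial in $\log W$ is known even for graphs of bounded treewidth, although this restriction has been much studied.
On such graphs, one-player mean-payoff games are solved in near-linear time~\cite{CIP15}, and parity games have long been known to be in $\mathbf P$~\cite{Obdrzalek03} and in $\mathbf{NC}^2$~\cite{FS13}.
For quantitative games with two players, the closest result is the algorithm of Chatterjee, Meggendorfer, Saona and Svoboda~\cite{CMSS23} for turn-based stochastic games, which takes time $n^{O(k\log n)}$ on treewidth $k$.

Our starting point is the symmetric recursive algorithm of Ohlmann~\cite{Ohlmann26}.
It sets some vertices aside, recursively computes a potential for the remaining subgame, and uses it to compare the edges which escape from the subgame.
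Its runtime is left open in~\cite{Ohlmann26}; one difficulty is that a recursive call may settle a single vertex.
It is natural to set aside a separator, so that the subgame falls into small pieces.
The runtime then depends on how often the pieces have to be solved again.
We show that on bounded treewidth, one can make the pieces $r$ times smaller and solve them only $O(r\log (nW))$ times.
This leads to an exponent of $n$ which is arbitrarily close to two, whatever the bound on the treewidth.

\begin{theorem}\label{thm:games}
There is a deterministic algorithm which, given $\eps\in(0,1/2]$ and a mean-payoff game with $n$ vertices, integer weights of absolute value at most $W$, and an underlying undirected graph of treewidth at most $k$, computes all values, optimal positional strategies for both players, and a reducing potential, in time
\[
    n^{2+\eps}\,(kL)^{O(k\log(1/\eps))},\qquad\text{where } L=2+\log(nW).
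\]
Here $k,W\geq1$, and the constant in the exponent is absolute.
\end{theorem}

For fixed $k$ and weights with $n^{o(1)}$ bits, a suitable choice of $\eps$ gives time $n^{2+o(1)}$.
Up to the $o(1)$, this is the bound that value iteration has on the same graphs for weights in $\{-1,0,1\}$.
For weights polynomial in $n$, the time remains $n^{2+o(1)}$ up to treewidth $o(\log n/\log\log n)$.
On the other hand, our bound is not strongly polynomial, and for very long weights the general algorithms are faster.

We use a general polynomial-time fixed point algorithm as a subroutine, but only on small instances.
It can be replaced by bisection at the price of a worse dependence on $W$, which gives an elementary algorithm that still runs in time $n^{2+o(1)}$ for fixed $k$ and weights with $\mathrm{polylog}(n)$ bits.
The method also approximates the values of discounted stochastic games of bounded treewidth.
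Finally, we observe that mean-payoff games are already $\mathbf P$-complete on pathwidth four, so the parallel algorithms known for parity games are unlikely to extend to them.

The idea is to learn, from past recursive calls, an estimate of how each piece responds to the potential on its boundary, and to choose the next potential by solving the estimates.
Several ingredients are borrowed.
Chen, Li and Yannakakis~\cite{CLY24} bound the number of queries needed for a fixed point by halving a set of candidates, with no efficient implementation.
Weighted predictors which look at a few coordinates drive OpenAI's search, as described in~\cite{Comin26}.
Our update rule is a two-sided form of Littlestone's Winnow~\cite{Littlestone88}.
Keeping a separate model for each term of a problem in order to save oracle calls is also done in convex optimisation~\cite{DJLPY22}.
What makes the combination work is that our estimates are themselves monotone and nonexpansive, so that they can be solved together, and that at any of their common solutions other than the true one, some predictor from a short fixed list doubles its mass.

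Section~\ref{sec:prelim} recasts games as systems of equations.
The algorithm is presented in Section~\ref{sec:presentation}, analysed in Section~\ref{sec:proofs} and summarised as pseudocode in Section~\ref{sec:pseudocode}.
Section~\ref{sec:variants} contains the two variants, and Section~\ref{sec:discussion} the hardness result and some open questions.

\section{Preliminaries and background}\label{sec:prelim}

Logarithms are in base two.
Vectors are compared and rounded coordinatewise, adding a number to a vector adds it to every coordinate, and $\|\cdot\|$ is the sup norm.
Runtimes count bit operations on a random access machine.

A game is a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, with weights $w:E\to\Z$ and a partition of $V$ into $\Vmin$ and $\Vmax$.
We write $\opt_v$ for $\min$ if $v\in\Vmin$ and for $\max$ if $v\in\Vmax$.
A positional strategy picks an outgoing edge at every vertex of one player.
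Every vertex has a value, which is the average weight of some simple cycle, and each player has a positional strategy which guarantees the value from all vertices~\cite{EM79}.

A potential is a map $\phi:V\to\Z$, and it gives the edge $vv'$ the modified weight $w(vv')+\phi(v')-\phi(v)$.
This leaves the weights of cycles unchanged.
We call $\phi$ \emph{reducing} if $V$ splits into $V^-$ and $V^+$ so that from $V^-$, Min can force the next edge to have modified weight $\leq0$ and to end in $V^-$, and from $V^+$, Max can force it to have modified weight $\geq 0$ and to end in $V^+$.
When no simple cycle has weight zero, this is the notion used in~\cite{Ohlmann26}.
In that case the forcing moves form positional strategies under which all cycles in $V^-$ are $<0$ and all cycles in $V^+$ are $>0$, respectively, so $V^-$ and $V^+$ are the sets of vertices of value $<0$ and $>0$.

A tree decomposition of a graph is a tree whose nodes carry sets of vertices, called bags, such that every vertex occurs in a non-empty connected set of nodes and the two ends of every edge share a bag.
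The treewidth is at most $k$ if there is a decomposition with bags of size at most $k+1$; pathwidth is defined likewise, the tree being a path.
On treewidth $k$ there are $O(kn)$ edges, and a decomposition with bags of size at most $2k+2$ can be computed with $2^{O(k)}n$ operations~\cite{Korhonen21}.
As usual we may assume that it has $O(n)$ nodes.
All our trees are rooted and have at most two children per node, which is achieved by duplicating bags.

It will be convenient to work with equations rather than games.
A \emph{system} over a finite set $U$ of variables, with range $R\geq 1$, is a map $F:\Z^U\to\{-R,\dots,R\}^U$ such that
\begin{equation}\label{eq:system}
    x\leq x'+t\quad\Longrightarrow\quad F(x)\leq F(x')+t\qquad\text{for all integers }t\geq0.
\end{equation}
In other words, $F$ is monotone and nonexpansive.
Each variable $v$ comes with a set of \emph{inputs}, and the coordinate $F_v$ depends only on these.
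The equation of $v$ is $x(v)=F_v(x)$.
Every system has a fixed point, which is reached by iterating $F$ from the constant vector $-R$.
Giving integer values to some variables and dropping their equations yields a \emph{subsystem}, which is again a system.
We say that $F$ is \emph{simple} if all its subsystems, including $F$, have exactly one fixed point.
This plays the role of the absence of zero cycles.

A \emph{decomposition} of a system is a tree with bags of variables such that every variable $v$ occurs in a non-empty connected set of nodes, and has a \emph{home} node whose bag contains $v$ and all its inputs.
Most of the paper is devoted to the following statement.

\begin{theorem}\label{thm:systems}
Let $\eps\in(0,1/2]$ and let $F$ be a system with range $R$, given with a decomposition which has $n$ nodes and bags of size at most $\kappa$, where $\kappa\geq2$.
Let $L=2+\log(nR)$.
A fixed point of $F$ can be computed deterministically in time $n^{2+\eps}(\kappa L)^{O(\kappa\log(1/\eps))}$, where evaluating one coordinate $F_v$ counts as one step.
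\end{theorem}

Here is the link with games.

\begin{lemma}\label{lem:games}
From a game of treewidth at most $k$ one can construct, in time $2^{O(k)}n\log^{O(1)}(2nW)$, a system with range $R=(n+1)W$ and a decomposition of it with $O(n)$ nodes and bags of size at most $8k+8$, such that the variables include $V$ and every fixed point restricts to a reducing potential.
\end{lemma}

\begin{proof}
Let $\clip(z)=\max(-R,\min(R,z))$.
We first show that $\phi$ is reducing as soon as
\begin{equation}\label{eq:clip}
    \phi(v)=\clip\big(\opt_v\{w(vv')+\phi(v')\mid vv'\in E\}\big)\qquad\text{for all }v\in V.
\end{equation}
The values of $\phi$ cut $[-R,R]$ into at most $n+1$ intervals, so one of them has length $>W$.
Let $V^-$ be the set of vertices whose potential is at most its left end, and let $V^+$ be the rest.
For $v\in V^-$ we have $\phi(v)<R$, so by~\eqref{eq:clip} Min can force an edge of modified weight $\leq0$ from $v$.
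Such an edge ends in $V^-$, since edges from $V^-$ to $V^+$ have modified weight $>0$.
The argument for $V^+$ is symmetric.

It remains to spread~\eqref{eq:clip} over a tree decomposition of the game, because a vertex may have many successors.
Assign each edge to one node whose bag contains both its ends.
For each node $\nu$ and each $v$ in its bag, add a variable $(v,\nu)$.
Its equation applies $\clip\circ\opt_v$ to the terms $w(vv')+x(v')$, for the edges $vv'$ assigned to $\nu$, and $x(v,\nu')$, for the children $\nu'$ of $\nu$ which contain $v$.
Here $\min\varnothing=\infty$ and $\max\varnothing=-\infty$.
The equation of $v$ is $x(v)=\clip(x(v,\nu))$, where $\nu$ is the topmost node containing $v$.
These maps satisfy~\eqref{eq:system}, and since $\clip$ commutes with $\min$ and $\max$, their fixed points satisfy~\eqref{eq:clip}.
We obtain a decomposition by adding to the bag of $\nu$, for each vertex $v$ in it, the at most three variables $(v,\nu)$ and $(v,\nu')$ above.
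\end{proof}

Next we need to move between integer and real vectors.
For this we use the Lov\'asz extension~\cite{Lovasz83} of a system, defined for $x\in\mathbb R^U$ by
\[
    \bar F(x)=\int_0^1F(\lfloor x+s\rfloor)\,ds.
\]
If $v$ has $d$ inputs, then $\bar F_v$ is computed at a rational point from at most $d+1$ evaluations of $F_v$.

\begin{lemma}\label{lem:extension}
Let $F$ be a system over $U$ with range $R$, and let $M=|U|+1$.
\begin{enumerate}[a.]
    \item The map $\bar F$ satisfies~\eqref{eq:system} for real vectors and real $t\geq0$.
    \item If $\|\bar F(x)-x\|\leq1/M$, then $\lfloor x+s\rfloor$ is a fixed point of $F$ for some $s\in[0,1)$. Such an $s$ is found by sorting the fractional parts of the coordinates of $x$ and $\bar F(x)$.
    \item The map $F'(x)=M\bar F((x-1)/M)$ is a simple system with range $MR$ and the same inputs as $F$. If $x$ is its fixed point, then $x/M$ satisfies the hypothesis of item b.
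\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $\bar F$ is monotone.
For $0\leq t\leq1$ we have
\[
    \bar F(x+t)-\bar F(x)=\int_0^t\big(F(\lfloor x+s\rfloor+1)-F(\lfloor x+s\rfloor)\big)\,ds\leq t,
\]
and larger $t$ are handled in several steps. This proves item a.

Let $q=F_v(\lfloor x\rfloor)$.
The function $s\mapsto F_v(\lfloor x+s\rfloor)$ is right-continuous, so by~\eqref{eq:system} there is $\tau\in(0,1]$ such that it equals $q$ on $[0,\tau)$ and $q+1$ on $[\tau,1)$.
Hence $\bar F_v(x)=q+1-\tau$, and
\begin{equation}\label{eq:commute}
    \lfloor\bar F(x)+s\rfloor=F(\lfloor x+s\rfloor)\qquad\text{for all }s\in[0,1).
\end{equation}
In item b, the $s$ such that $\lfloor\bar F_v(x)+s\rfloor\neq\lfloor x(v)+s\rfloor$ form, modulo $1$, an interval of length at most $1/M$.
These $|U|$ intervals do not cover $[0,1)$, and by~\eqref{eq:commute} any $s$ outside them will do.

We turn to item c.
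At a point whose coordinates are multiples of $1/M$, the number $\tau$ is also a multiple of $1/M$.
Thus $F'$ takes integer values, and it is a system by item a.
If $x=F'(x)$ then $x/M=\bar F(x/M-1/M)$, which is within $1/M$ of $\bar F(x/M)$.

Assume that some subsystem of $F'$ has two fixed points, and extend them by the given values to vectors $x,x'\in\Z^U$.
Say that $t=\max_v(x'(v)-x(v))\geq1$, let $D$ be the set where this maximum is attained, and let $\mathbf 1_D$ be its indicator vector.
Let $v\in D$; its equation holds at $x$ and at $x'$.
Since $x'\leq x+\mathbf 1_D+(t-1)$, we get $F'_v(x+\mathbf 1_D)\geq x(v)+1$.
Choose $j\in\{0,\dots,M-1\}$ such that $M$ divides $x(v)+1+j$.
Applying~\eqref{eq:commute} twice with $s=j/M$ gives
\[
    F_v\Big(\Big\lfloor\frac{x-1+j}M\Big\rfloor\Big)=\Big\lfloor\frac{x(v)+j}M\Big\rfloor<\Big\lfloor\frac{F'_v(x+\mathbf 1_D)+j}M\Big\rfloor=F_v\Big(\Big\lfloor\frac{x+\mathbf 1_D-1+j}M\Big\rfloor\Big).
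\]
So the two arguments of $F_v$ differ at some $u\in D$, which means that $x(u)\equiv x(v)+1 \pmod M$.
As $v\in D$ was arbitrary, $x$ takes all $M$ residues on $D$, contradicting $|D|<M$.
\end{proof}

Finally we recall the general algorithm that we run on small instances.
It rests on OpenAI's recursive search, and was formulated for arbitrary contractions by Fearnley.

\begin{theorem}[{\cite{Fearnley26}, see~\cite[Sections 1, 3.4 and 4]{Comin26}}]\label{thm:general}
Let $H:[-1,1]^N\to[-1,1]^N$ be a contraction for the sup norm with factor $1-2^{-p}$, given by an oracle which evaluates it at rational points.
A rational point within distance $2^{-p}$ of its fixed point can be computed deterministically with a number of evaluations and bit operations polynomial in $N$ and $p$.
\end{theorem}

\begin{corollary}\label{cor:slow}
A fixed point of a system with $N$ variables and range $R$ can be computed with a number of evaluations and bit operations polynomial in $N$ and $\log R$.
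\end{corollary}

\begin{proof}
Let $p=\lceil\log(3R(N+1))\rceil$, and apply Theorem~\ref{thm:general} to $H(x)=(1-2^{-p})\bar F(Rx)/R$, which is a contraction by Lemma~\ref{lem:extension}a.
The output $x$ satisfies $\|\bar F(Rx)/R-x\|\leq3\cdot2^{-p}$, so Lemma~\ref{lem:extension}b applies to $Rx$.
\end{proof}

We refer to this algorithm as the \emph{slow solver}. The degree of its polynomial will only affect constants.

\section{Presentation of the algorithm}\label{sec:presentation}

By Lemma~\ref{lem:extension} it is enough to deal with simple systems.
In this section, $F$ is a simple system with range $R$, given with a decomposition which has $n$ nodes and bags of size at most $\kappa$.

\paragraph*{Informal overview of the algorithm}

Think of the variables as the potentials of the vertices of a game.
We can find a set $S$ of $O(\kappa r)$ variables whose removal leaves pieces which are $r$ times smaller than the whole, each of which sees at most $2\kappa$ variables of $S$.
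Once we propose a potential $y$ on $S$, the edges into $S$ become escapes with known payoffs, and the pieces can be solved recursively and independently.
We then evaluate the equations of $S$, which return a vector $f(y)$, and we are done if $f(y)=y$.
Call this a round.

If $q$ rounds are needed at each level of the recursion, the runtime is about $n^{1+\log q/\log r}$.
We could run the slow solver on $f$, but $q$ would be a high power of $r$, and we would get the same high power of $n$.
We need $q$ to be almost linear in $r$.
In exchange, the time spent on choosing $y$ hardly matters: if $r$ is a small power of $n$, we can afford a large polynomial in $r$.

So we run the slow solver on an estimate $g$ of $f$, which can be evaluated without recursive calls.
To see what $g$ should be made of, fix a strategy for Max in a piece.
Min is left with a shortest path problem towards the escapes, so the strategy guarantees a minimum of terms of the form $\theta_u+y(u)$ and of a constant.
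Likewise, a strategy for Min gives a maximum of such terms.
We do not know which of these bounds hold, so we consider all of them as guesses and give each a mass.
The estimate $g_v(y)$ is the point at which the lower guesses asking for more are balanced by the upper guesses asking for less.

When the true value $f_v(y)$ comes back and differs from the estimate, one of the two sides is refuted.
Its mass is set to zero, and this pays for doubling the mass of the other side.
A guess which is always right never loses mass, and the total mass never grows.
So such a guess is doubled only $O(\kappa\log R)$ times.

We do not expect $g$ to become a good approximation of $f$, which may be extremely complicated (see Section~\ref{sec:discussion}).
But the fixed point of $f$ is pinned down by just two correct guesses per variable, which may be thought of as the optimal strategies of the two players.
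Any other $y$ disagrees with one of these $2|S|$ guesses, and if $y$ is a fixed point of $g$, then this guess gets doubled.
The number of rounds is therefore $O(|S|\kappa\log R)$.

\paragraph*{Formal presentation of the algorithm}

We first describe the estimate for a function $f_v$ with inputs $X$ and range $R$.
Each integer vector $\theta=(\theta_0,(\theta_u)_{u\in X})$ with $\|\theta\|\leq2R+1$ defines a \emph{lower guess} and an \emph{upper guess}, whose values at $y$ are respectively
\[
    \min\big(\theta_0,\ \min_{u\in X}(\theta_u+y(u))\big)\qquad\text{and}\qquad\max\big(\theta_0,\ \max_{u\in X}(\theta_u+y(u))\big).
\]
A lower guess is \emph{sound} if it is $\leq f_v$ everywhere, and an upper guess is sound if it is $\geq f_v$ everywhere.
Each of the $2(4R+3)^{|X|+1}$ guesses has a mass, initially $1$.
Let $\low(y,p)$ be the total mass of the lower guesses whose value at $y$ is $>p$, and let $\upp(y,p)$ be the total mass of the upper guesses whose value at $y$ is $\leq p$.
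The \emph{estimate} $g_v(y)$ is the least $p\in\{-R,\dots,R-1\}$ such that
\begin{equation}\label{eq:balance}
    \low(y,p)\leq\upp(y,p),
\end{equation}
and it is $R$ if there is no such $p$.
An \emph{update} at $y$ compares $f_v(y)$ with $p=g_v(y)$, and changes the masses according to the values of the guesses at $y$.
\begin{itemize}
    \item If $f_v(y)>p$, lower guesses with value $>p$ have their mass doubled, and upper guesses with value $\leq p$ get mass $0$.
    \item If $f_v(y)<p$, upper guesses with value $<p$ have their mass doubled, and lower guesses with value $\geq p$ get mass $0$.
    \item If $f_v(y)=p$, nothing changes.
\end{itemize}
The masses are not stored; we only keep the list of past updates (see Lemma~\ref{lem:evaluate}).

A \emph{region} is a connected set $C$ of nodes of the decomposition.
We let $U(C)$ be the set of variables which occur only in bags of $C$; their homes are in $C$.
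A call on $C$ receives values for the other variables in the bags of $C$, and returns the fixed point of the resulting subsystem over $U(C)$.
The first call is on the whole tree.
Below, $c\geq2$ is an absolute constant which is chosen in Section~\ref{sec:proofs}.

\begin{enumerate}
    \item\label{step:base} If $|C|\leq n^{\eps/c}$, run the slow solver on the subsystem and return its answer.
    \item\label{step:cut} Otherwise let $r=\lceil|C|^{1/(c\kappa)}\rceil$.
    Mark at most $2r$ nodes of $C$ so that each connected component of the unmarked nodes has at most $|C|/r$ nodes and at most two marked neighbours (Lemma~\ref{lem:cut}).
    These components are the \emph{pieces}.
    \item\label{step:inputs} Let $S$ be the set of variables of $U(C)$ which occur in a marked bag.
    For $v\in S$, let $X_v$ be the set of variables of $S$ in the home of $v$ if this home is marked, and otherwise in the marked neighbours of the piece which contains it.
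    Start a fresh estimate $g_v$ with inputs $X_v$.
    \item Repeat the following round.
    \begin{enumerate}
        \item Compute a fixed point $y$ of $g=(g_v)_{v\in S}$ with the slow solver ($g$ is a system by Lemma~\ref{lem:estimate}).
        \item Give the values $y$ to $S$ and make a recursive call on each piece. Let $x$ be the resulting vector, and put $f_v(y)=F_v(x)$ for $v\in S$.
        \item If $f(y)=y$, return $x$. Otherwise update every estimate $g_v$ at $y$.
    \end{enumerate}
\end{enumerate}

Note that $|S|\leq2\kappa r$ and $|X_v|\leq2\kappa$.
A variable of $U(C)\setminus S$ occurs within a single piece, so $U(C)$ is the disjoint union of $S$ and of the sets $U(C')$ for the pieces $C'$.
It follows by induction that when a call returns, all equations of $U(C)$ hold.
What we have to prove is that it returns quickly.

\section{Proofs for the main lemmas}\label{sec:proofs}

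The first lemma is a standard fact about trees.

\begin{lemma}\label{lem:cut}
The marking in step~\ref{step:cut} exists for every $r\geq1$, and it is found with a linear number of operations.
\end{lemma}

\begin{proof}
Go through $C$ from the leaves upwards, and mark a node if, together with the descendants that it reaches through unmarked nodes only, it forms a set of more than $|C|/r$ nodes (marked descendants are not counted).
These sets are disjoint, so fewer than $r$ nodes are marked, and all components have at most $|C|/r$ nodes.
Now close the set of marked nodes under lowest common ancestors, which at most doubles its size.
A component has at most one marked neighbour above it.
It also has at most one below it, since the lowest common ancestor of two such neighbours would belong to the component.
\end{proof}

We now fix a call which reaches step~\ref{step:cut}, together with the values it receives, and keep the name $F$ for the subsystem over $U(C)$.
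For $y\in\Z^S$, let $\ext(y)$ be the unique vector which equals $y$ on $S$ and satisfies the equations of $U(C)\setminus S$.
This is the vector computed by the recursive calls, so $f_v(y)=F_v(\ext(y))$.

\begin{lemma}\label{lem:eliminate}
The map $f$ is a system over $S$ with range $R$, it has exactly one fixed point, and $f_v$ depends only on the variables in $X_v$.
\end{lemma}

\begin{proof}
Let $y\leq y'+t$, and let $z$ be equal to $y$ on $S$ and to $\ext(y')+t$ elsewhere.
Then $z\leq\ext(y')+t$, so outside $S$ we have $F(z)\leq F(\ext(y'))+t=z$.
Iterating $F$ from $z$ on the variables outside $S$ therefore gives a decreasing bounded sequence, whose limit can only be $\ext(y)$.
Hence $\ext(y)\leq\ext(y')+t$, and $f(y)\leq f(y')+t$.
Moreover $y$ is a fixed point of $f$ if and only if $\ext(y)$ is the fixed point of $F$.

Let $v\in S$.
If the home of $v$ is marked, then every input of $v$ is either in $X_v$ or outside $U(C)$, and the values of the latter are fixed.
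Otherwise the home is in a piece $C'$.
A variable which occurs in $C'$ but is not in $U(C')$ also occurs in a neighbour of $C'$, which is either marked or outside $C$.
So again it is in $X_v$ or outside $U(C)$.
Since $F$ is simple, the values on $X_v$ determine $\ext(y)$ on $U(C')$, and thus they determine all inputs of $v$.
\end{proof}

The next two lemmas are the heart of the analysis.
Put $\lambda=1+(2\kappa+1)\log(4R+3)$, so that each estimate has at most $2^\lambda$ guesses.

\begin{lemma}\label{lem:estimate}
The following hold after any sequence of updates.
\begin{enumerate}[a.]
    \item The map $g$ is a system with range $R$.
    \item Each sound guess has had its mass doubled at most $\lambda$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\leq y'+t$.
Every guess $h$ satisfies $h(y)\leq h(y')+t$, so for all $p$,
\[
    \low(y,p+t)\leq\low(y',p)\qquad\text{and}\qquad\upp(y',p)\leq\upp(y,p+t).
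\]
Take $p=g_v(y')$.
If $p+t\geq R$ then $g_v(y)\leq p+t$ trivially.
Otherwise~\eqref{eq:balance} holds at $(y',p)$, hence at $(y,p+t)$, and again $g_v(y)\leq p+t$.
This proves item a.

Consider an update at $y$, with $p=g_v(y)$.
If $f_v(y)>p$ then $p<R$, so~\eqref{eq:balance} holds at $p$, and the total mass changes by $\low(y,p)-\upp(y,p)\leq0$.
If $f_v(y)<p$ then $p>-R$, so~\eqref{eq:balance} fails at $p-1$, and the total mass changes by $\upp(y,p-1)-\low(y,p-1)<0$.
The total mass thus remains at most $2^\lambda$.
A guess only gets mass $0$ when its value is strictly on the wrong side of $f_v(y)$, which does not happen to a sound guess.
So a sound guess which was doubled $j$ times has mass $2^j$, and $j\leq\lambda$.
\end{proof}

\begin{lemma}\label{lem:witness}
One can choose, for each $v\in S$, a sound lower guess $h^-_v$ and a sound upper guess $h^+_v$ for $f_v$, in such a way that for every $y\in\Z^S$ with $f(y)\neq y$, there is $v\in S$ such that
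\[
    y(v)<h^-_v(y)\qquad\text{or}\qquad y(v)>h^+_v(y).
\]
\end{lemma}

\begin{proof}
Let $a$ be the unique fixed point of $f$.
We first construct an enumeration $v_1,v_2,\dots$ of $S$ such that
\begin{equation}\label{eq:order}
    f_{v_i}(z_i)=a(v_i),\qquad\text{where }z_i=\begin{cases}a&\text{on }\{v_1,\dots,v_{i-1}\},\\a-1&\text{elsewhere.}\end{cases}
\end{equation}
Assume that $v_1,\dots,v_{i-1}$ are chosen and $i\leq|S|$.
Since $a-1\leq z_i\leq a$, we have $a-1\leq f(z_i)\leq a$ by~\eqref{eq:system}.
For $j<i$ we have $z_i\geq z_j$, so $f_{v_j}(z_i)=a(v_j)$.
Hence $f(z_i)\geq z_i$, with equality on $v_1,\dots,v_{i-1}$.
As $z_i\neq a$ is not a fixed point, some other variable $v$ has $f_v(z_i)=a(v)$, and we take it as $v_i$.

For $v=v_i$, define
\[
    h^-_v(y)=a(v)-\max\big(0,\ \max_{u\in X_v}(z_i(u)-y(u))\big).
\]
This is the lower guess with $\theta_0=a(v)$ and $\theta_u=a(v)-z_i(u)$, and indeed $\|\theta\|\leq2R+1$.
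If $t$ denotes the outer maximum, then $z_i\leq y+t$ on $X_v$.
Since $f_v$ depends only on $X_v$, \eqref{eq:system} and~\eqref{eq:order} give $a(v)\leq f_v(y)+t$.
So $h_v^-$ is sound.

Now let $y$ be smaller than $a$ in some coordinate.
Let $t=\max_u(a(u)-y(u))\geq1$, and let $v=v_i$ be the first variable at which this maximum is attained.
Then $z_i(u)-y(u)\leq t-1$ for all $u\in S$: for the variables before $v_i$ by the choice of $i$, and for the others because $z_i(u)=a(u)-1$.
Therefore
\[
    h^-_v(y)\geq a(v)-(t-1)=y(v)+1.
\]

The same argument applied to the system $y\mapsto-f(-y)$ gives sound upper guesses $h_v^+$ such that, whenever $y$ is larger than $a$ in some coordinate, $h^+_v(y)<y(v)$ for some $v$.
Every $y\neq a$ falls in one of the two cases.
\end{proof}

\begin{corollary}\label{cor:rounds}
A call performs at most $2|S|\lambda+1$ rounds.
\end{corollary}

\begin{proof}
In a round which does not return we have $f(y)\neq y=g(y)$.
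Let $v$ be given by Lemma~\ref{lem:witness}, and say that $y(v)<h_v^-(y)$.
Then $g_v(y)<h_v^-(y)\leq f_v(y)$, so the update doubles the mass of $h_v^-$.
In the other case it doubles the mass of $h_v^+$.
By Lemma~\ref{lem:estimate}b, this happens at most $\lambda$ times to each of the $2|S|$ guesses.
\end{proof}

There are too many guesses to list them, but they come in few classes.

\begin{lemma}\label{lem:evaluate}
After $T$ updates, $g_v(y)$ can be computed, for $\|y\|=O(R)$, in time
\[
    (T+2)^{2\kappa+O(1)}(\kappa\log(2R))^{O(1)}.
\]
\end{lemma}

\begin{proof}
The lower guess $\theta$ has value $>p$ at $y$ if and only if $\theta_0>p$ and $\theta_u>p-y(u)$ for all $u\in X_v$.
The upper guess $\theta$ has value $\leq p$ if and only if all these inequalities fail.
The tests $\geq p$ and $<p$ are the same tests with $p-1$ in place of $p$.
So each update compares each coordinate of $\theta$ with one threshold, and so does the definition of $\low(y,p)$ and $\upp(y,p)$.
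These thresholds cut the set of vectors $\theta$ into at most $(T+2)^{2\kappa+1}$ boxes, on each of which the masses and the outcomes of the tests are constant.
For each box, we replay the updates on one of its points and multiply by its cardinality, which is the product of its side lengths.
This computes $\low(y,p)$ and $\upp(y,p)$.
The former decreases with $p$ and the latter increases, so $g_v(y)$ is found by bisection.
\end{proof}

We can now add up the costs.

\begin{proof}[Proof of Theorem~\ref{thm:systems}]
There are at most $\kappa n$ variables.
We replace $F$ by the simple system from Lemma~\ref{lem:extension}c, which multiplies the range by at most $\kappa n+1$ and the cost of an evaluation by $(\kappa L)^{O(1)}$.
We run the algorithm on it, and round the result using Lemma~\ref{lem:extension}b.

By Corollary~\ref{cor:rounds} there is $\Lambda=(\kappa L)^{O(1)}$, with $\Lambda\geq\kappa L$, such that a call with parameter $r$ has $|S|\leq\Lambda r$ and performs at most $\Lambda r$ rounds.
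It has $O(r)$ pieces, as the tree has degree at most three.
By Corollary~\ref{cor:slow} and Lemma~\ref{lem:evaluate}, there is an absolute constant $c\geq 2$ such that, whatever the value of $r$, these rounds take time at most $(\Lambda r)^{c\kappa}$ outside the recursive calls, and such that step~\ref{step:base} takes time at most $(\Lambda|C|)^c$.
This is the constant used in the algorithm.

Since $r\leq2|C|^{1/(c\kappa)}$, the first bound is at most $(2\Lambda)^{c\kappa}|C|$.
The second is at most $\Lambda^cn^\eps$.
Steps~\ref{step:cut} and~\ref{step:inputs} take time $\Lambda^{O(1)}|C|$; here membership in $U(C)$ is tested by counting occurrences.
So every call on $C$ takes time at most
\[
    \Lambda^{O(\kappa)}\,n^{\eps}\,|C|
\]
outside its recursive calls.

The regions on which calls are made do not depend on the values passed along, and those at a given depth are disjoint.
Let $C$ be a region at depth $j$, and let $r_0,\dots,r_{j-1}$ be the parameters of the regions above it.
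Then $|C|\leq n/(r_0\cdots r_{j-1})$, so the number of calls on $C$ is at most
\[
    \Lambda r_0\cdots\Lambda r_{j-1}\leq\Lambda^j\,n/|C|.
\]
As there are at most $n$ regions at depth $j$, the total time spent at this depth is at most $\Lambda^{j+O(\kappa)}n^{2+\eps}$.

Finally, a piece of $C$ has at most $|C|^{1-1/(c\kappa)}$ nodes, so regions at depth $j$ have at most $n^{\exp(-j/(c\kappa))}$ nodes.
The recursion therefore has depth at most $\lceil c\kappa\ln(c/\eps)\rceil=O(\kappa\log(1/\eps))$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Lemma~\ref{lem:games} and Theorem~\ref{thm:systems} give a reducing potential within the announced time.
Values and strategies follow by the usual dichotomy, which we spell out.

Let $Q$ be the least power of two larger than $2n^2$.
For an odd integer $j$, no simple cycle has weight zero under the weights $Qw-j$.
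A reducing potential for these weights thus separates the vertices of value $<j/Q$ from those of value $>j/Q$.
Each side induces a game in which the values are unchanged, because optimal strategies move between vertices of equal value.
We bisect over the odd $j$ with $|j|\leq QW+1$, continuing separately in the two sides.
After $O(L)$ levels, the values in each part lie between some $j/Q$ and $(j+2)/Q$.
This interval is shorter than $1/n^2$, so it contains only one fraction with denominator at most $n$, which is the value of the whole part.

In such a part, a reducing potential for the threshold $j/Q$ gives a positional strategy for Max under which every simple cycle has average weight $>j/Q$, and hence at least the value of the part.
Min can only leave a part towards one of larger value, so the union of these strategies is optimal.
The strategy for Min is obtained from the thresholds $(j+2)/Q$.
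The games solved at each level are disjoint, have treewidth at most $k$ and have weights of $O(L)$ bits, so the bound on the runtime keeps the same form.
\end{proof}

\section{Pseudocode}\label{sec:pseudocode}

\SetKwFunction{FSolve}{Solve}
\SetKwFunction{FSlow}{SlowSolver}
\SetKwFunction{FCut}{Cut}
\SetKwFunction{FEstimate}{Estimate}
\SetKwProg{Fn}{Function}{}{}

The system $F$ is assumed simple, and the vector $x$ is shared between all calls.
The procedure \FCut performs steps~\ref{step:cut} and~\ref{step:inputs}.
The list $\mathcal H$ records the pairs $(y,f(y))$ seen in the current call; this determines the masses, since in each round the estimate of $f_v(y)$ was $y(v)$.
The procedure $\FEstimate(\mathcal H,v,y)$ computes $g_v(y)$ as in Lemma~\ref{lem:evaluate}.

\begin{algorithm}[H]
    \DontPrintSemicolon
    \Fn{\FSolve{$C$}}{
        \KwIn{A region $C$, with $x$ defined on the variables of its bags outside $U(C)$.}
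        \KwOut{Sets $x$ on $U(C)$ so that all equations of $U(C)$ hold.}
        \If{$|C|\leq n^{\eps/c}$}{
            $x|_{U(C)}\gets\FSlow(\text{the subsystem of $F$ over $U(C)$})$\;
            \Return{}\;
        }
        $(S,(X_v)_{v\in S},\mathcal P)\gets\FCut(C,\lceil|C|^{1/(c\kappa)}\rceil)$\;
        $\mathcal H\gets$ the empty list\;
        \While{true}{
            $y\gets\FSlow\big(z\mapsto(\FEstimate(\mathcal H,v,z))_{v\in S}\big)$\;
            $x|_S\gets y$\;
            \ForAll{pieces $C'\in\mathcal P$}{
                $\FSolve(C')$\;
            }
            $y'\gets(F_v(x))_{v\in S}$\;
            \If{$y'=y$}{\Return{}\;}
            append $(y,y')$ to $\mathcal H$\;
        }
    }
    \caption{Solving a region}\label{alg:solve}
\end{algorithm}

\section{Variants}\label{sec:variants}

\subsection{Variant: bisection in place of the slow solver}

Theorem~\ref{thm:general} is by far the deepest result that we have used.
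For weights of moderate length it can be avoided, by using nested bisection in the manner of~\cite{DQY11}.

\begin{theorem}\label{thm:elementary}
Without appealing to Theorem~\ref{thm:general}, the outputs of Theorem~\ref{thm:games} can be computed, for $n\geq4$, in time $n^2(kL)^{O(k\log(kL)\log\log n)}$.
For fixed $k$ and weights with $\mathrm{polylog}(n)$ bits, this is $n^2\,2^{O((\log\log n)^3)}$.
\end{theorem}

\begin{proof}
In a simple system, apply the first part of Lemma~\ref{lem:eliminate}, whose proof works for any set $S$, with a single variable.
Then $f(t)-t$ is non-increasing and has exactly one zero, so we find it by solving $O(\log(2R))$ subsystems over the other variables.
Given a decomposition with $s$ nodes, pick a node whose removal leaves components with at most $s/2$ nodes, nest these searches over the variables of its bag, and treat the components separately in the same way.
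With bags of size $b$, at most $b(1+\log s)$ searches are nested.
By Lemma~\ref{lem:extension}, this also finds fixed points of systems which are not simple.

The system $g$ has a decomposition with $O(r)$ nodes and bags of size at most $2\kappa$.
To obtain it, restrict the marked bags to $S$, and contract each piece to a node whose bag is the union of those of its marked neighbours.
So for $r\geq2$, a fixed point of $g$ is found with $\Lambda^{O(\kappa\log r)}=r^{O(\kappa\log\Lambda)}$ evaluations, and the rounds of a call take time at most $\Lambda^{O(\kappa)}r^{\gamma}$ outside recursive calls, for some $\gamma=O(\kappa\log\Lambda)$ with $\gamma\geq2$.

We now take $r=\lceil|C|^{1/\gamma}\rceil$, and stop the recursion at regions with one node, which are solved by bisection.
Every call then takes time $\Lambda^{O(\kappa)}|C|$ outside its recursive calls.
Regions at depth $j$ have at most $n^{\exp(-j/\gamma)}$ nodes, so the depth is $O(\gamma\log\log n)$.
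The rest of the proofs of Theorems~\ref{thm:systems} and~\ref{thm:games} is unchanged.
\end{proof}

\subsection{Variant: discounted stochastic games}

Nothing in Theorem~\ref{thm:systems} is specific to minima and maxima.
Consider a game which also has random vertices, where the next edge is drawn from a given distribution, with weights in $[-1,1]$ and a discount factor $\beta\in[0,1)$.
At a random vertex, let $\opt_v$ denote the expectation.
The vector of normalised values is the fixed point of the $\beta$-contraction
\[
    H_v(x)=\opt_v\{(1-\beta)w(vv')+\beta x(v')\mid vv'\in E\}.
\]

\begin{corollary}
Assume that the graph has $n$ vertices and treewidth at most $k$, and that the weights, the probabilities and $\beta$ are multiples of $2^{-b}$.
For $\eps\in(0,1/2]$, the values can be computed to within $2^{-b}$ in time $n^{2+\eps}(k(2+b+\log n))^{O(k\log(1/\eps))}$.
\end{corollary}

\begin{proof}
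Take a tree decomposition with $s=O(n)$ nodes and let $R=4^bs$.
Build the system of Lemma~\ref{lem:games}, with the terms $(1-\beta)Rw(vv')+\beta x(v')$ for the edges, and round each right hand side down to an integer.
If $v$ is random, the variable $(v,\nu)$ takes the average of its terms, where an edge counts with its probability and a child $\nu'$ counts with the total probability of the edges from $v$ assigned to the subtree of $\nu'$; if all these are zero, it takes value $0$.
These maps satisfy~\eqref{eq:system}, so Theorem~\ref{thm:systems} finds a fixed point.
Let $x$ be its restriction to $V$.
Each level of the tree adds a rounding error of at most $1$, so $\|x/R-H(x/R)\|\leq s/R$.
Hence $x/R$ is within $s/(R(1-\beta))\leq2^{-b}$ of the values.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that on bounded treewidth, a recursion which fixes some potentials and solves the remaining subgame can be made to run in time $n^{2+\eps}$, up to a polynomial in the length of the weights.
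One may ask why we did not compute an explicit summary of each piece, as is usual with tree decompositions.
The following example shows how much a narrow game can do.

\begin{proposition}
Deciding whether a vertex has value $\leq0$ in a mean-payoff game of pathwidth at most four, with weights in binary, is $\mathbf P$-complete under logarithmic space reductions.
\end{proposition}

\begin{proof}
Membership follows from Theorem~\ref{thm:games}.
We reduce from the superincreasing knapsack problem, which is $\mathbf P$-complete~\cite{KR89}: given positive integers $w_1,\dots,w_q$, each larger than the sum of the previous ones, and a target $t$, is $t$ the sum of some of them?
This holds if and only if $z_q=|2t-\sum_iw_i|$ is of the form $\pm w_1\pm\dots\pm w_q$.
The set of such signed sums is symmetric, and in one which is $\geq0$ the last sign is $+$.
So, putting $z_{i-1}=|z_i-w_i|$, the answer is positive if and only if $z_0=0$.

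Take Max vertices $u_0,\dots,u_q$ and Min vertices $v_0,\dots,v_q$.
From both $u_{i-1}$ and $v_{i-1}$, put an edge of weight $-w_i$ to $u_i$ and an edge of weight $w_i$ to $v_i$.
From $u_q$ and $v_q$, put edges to $u_0$ of weights $z_q$ and $-z_q$.
By backward induction, the optimal total weight until the next arrival in $u_0$ is $z_i$ from $u_i$ and $-z_i$ from $v_i$.
So $u_0$ has value $z_0/(q+1)$, which is $\leq0$ exactly when $z_0=0$.
The bags $\{u_0,u_{i-1},v_{i-1},u_i,v_i\}$ form a path decomposition.
\end{proof}

With $w_i=2^{i-1}$, the map $z_q\mapsto z_0$ has $2^q$ linear segments on $[0,2^q]$.
The response of a piece to its boundary can thus be exponentially more complicated than the piece itself, even when the piece is acyclic.

Three questions remain open.
First, we solve every piece in every round, while the analysis only uses that one of them yields progress.
Going below $n^2$ with this approach would require knowing which pieces to skip, or showing that many of them progress at once.
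Second, the degree of our bound in $\log W$ grows with $k$ and $1/\eps$, and we do not know whether an exponent close to two is compatible with a bound which is linear in $\log W$, or independent of it.
Third, Corollary~\ref{cor:rounds} depends only polynomially on the size of the boundaries, but Lemma~\ref{lem:evaluate} depends on it exponentially.
This is the first obstacle to using the method on planar graphs, or on general ones.

\begin{thebibliography}{99}

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F.~Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods in System Design}, 38(2):97--118, 2011.

\bibitem{CIP15}
K.~Chatterjee, R.~Ibsen-Jensen and A.~Pavlogiannis.
Faster algorithms for quantitative verification in constant treewidth graphs.
In \emph{CAV}, 2015. arXiv:1504.07384.

\bibitem{CMSS23}
K.~Chatterjee, T.~Meggendorfer, R.~Saona and J.~Svoboda.
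Faster algorithm for turn-based stochastic games with bounded treewidth.
In \emph{SODA}, 2023.

\bibitem{CLY24}
X.~Chen, Y.~Li and M.~Yannakakis.
Computing a fixed point of contraction maps in polynomial queries.
In \emph{STOC}, 2024.

\bibitem{Comin26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{DQY11}
C.~Dang, Q.~Qi and Y.~Ye.
Computational models and complexities of Tarski's fixed points.
Technical report, Stanford University, 2011.

\bibitem{DJLPY22}
S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan and G.~Ye.
Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity.
In \emph{NeurIPS}, 2022.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8:109--113, 1979.

\bibitem{Fearnley26}
J.~Fearnley.
Preprint on fixed points of $\ell_\infty$-contractions, Theorem~3.9 and Section~4, 2026.
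Cited here after~\cite{Comin26}, where it is reference~5.

\bibitem{FS13}
J.~Fearnley and S.~Schewe.
Time and parallelizability results for parity games with bounded tree and DAG width.
\emph{Logical Methods in Computer Science}, 9(2), 2013.

\bibitem{GKK88}
V.~A.~Gurvich, A.~V.~Karzanov and L.~G.~Khachiyan.
Cyclic games and an algorithm to find minimax cycle means in directed graphs.
\emph{USSR Computational Mathematics and Mathematical Physics}, 28:85--91, 1988.

\bibitem{KR89}
H.~J.~Karloff and W.~L.~Ruzzo.
The iterated mod problem.
\emph{Information and Computation}, 80(3):193--204, 1989.

\bibitem{Korhonen21}
T.~Korhonen.
A single-exponential time 2-approximation algorithm for treewidth.
In \emph{FOCS}, 2021.

\bibitem{Littlestone88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{Lovasz83}
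L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{Obdrzalek03}
J.~Obdr\v{z}\'alek.
Fast mu-calculus model checking when tree-width is bounded.
In \emph{CAV}, 2003.

\bibitem{Ohlmann26}
P.~Ohlmann.
A symmetric recursive algorithm for mean-payoff games.
arXiv:2603.07555, 2026.

\bibitem{OpenAI26}
OpenAI.
Deterministic quasipolynomial-time mean-payoff games.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science}, 158(1--2):343--359, 1996.

\end{thebibliography}

\end{document}
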